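\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}

\title{Multi-unit Assignment beyond Dichotomous Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objects with several copies are to be assigned by lottery, without money and with at most one copy of each object per agent. Utilities are additive, and agents grade objects on a common scale $V\subseteq\RR$. For three or more agents, we prove that an efficient, symmetric and group strategy-proof solution exists for all capacities if and only if $V$ has at most one positive and at most one negative grade. Among non-negative scales, only the dichotomous ones qualify. For a scale consisting of two grades of the same sign, the impossibility needs both coalitions and multiple copies. We construct an efficient, symmetric, envy-free and individually strategy-proof solution for arbitrary capacities, and we show that group strategy-proofness can be added when every object has one copy. With five or more agents and arbitrary capacities, every efficient solution for such a scale that equalizes expected bundle sizes can be manipulated by a coalition whose members all gain strictly.
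\end{abstract}

\section{Introduction}

In a multi-unit assignment problem, objects come in several identical copies, and each agent may receive many objects but never two copies of the same one. Seats in courses, places on committees and work shifts are allocated in this way, usually without payments. A designer would like a procedure that is efficient and fair, and that neither individuals nor groups can manipulate.

\citet{ortega2020} shows that the egalitarian solution meets these goals when preferences are dichotomous, so that every object is worth either one or zero. This language is very limited. A student cannot say that she is glad to take any course but prefers some to others. We ask how much richer the language can be made before the goals become incompatible.

We describe a language by a \emph{scale} $V\subseteq\RR$. Each agent gives each object a grade in $V$, and her utility is the expected sum of the grades of her objects. The dichotomous scale is $\{0,1\}$. The student above could use $\{1,2\}$.

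Our main result is that, for coalitions, the dichotomous domain is as far as one can go. Suppose there are at least three agents and the scale contains two different positive grades, or two different negative ones. Then no solution defined for all capacities is efficient, symmetric and group strategy-proof. Symmetry only asks that the names of agents and objects do not matter. On every other scale, a simple solution has all three properties and is envy-free.

The cause of this impossibility is specific to multi-unit assignment, as we show through two positive results for scales such as $\{1,2\}$. First, individual incentives are not the obstacle. We propose a \emph{balanced solution} that is efficient, symmetric, envy-free and strategy-proof for all capacities. It gives all agents the same expected number of objects, assigns as many highly graded objects as possible, and breaks ties by minimizing the sum of squared probabilities. Second, the extra grade is not by itself the obstacle. If all objects have a single copy, the same properties are compatible with group strategy-proofness.

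What goes wrong with multiple copies is that agents compete in two ways. They compete to obtain scarce objects that they like, and they compete to avoid abundant objects that they like less. An agent who has room to spare in one of these competitions can interfere in it at no cost to herself, and thereby change who wins the other. With five agents such favors can be exchanged, so that every member of a coalition gains strictly. No efficient solution that equalizes bundle sizes can prevent this, however it breaks ties.

\subsection{Related Literature}

Our results connect three lines of work.

\begin{enumerate}
\item \emph{Dichotomous preferences.} \citet{bm2004} establish the efficiency, fairness and group strategy-proofness of the egalitarian solution under unit demand. \citet{ortega2020} treats multi-unit assignment, for agents who may understate their acceptable sets. \citet{halpern2020} add ex-post fairness for binary additive utilities, and \citet{bef2021} obtain fair and truthful mechanisms for matroid rank utilities. \citet{sun2024} study domains in which an item has at most one value of each sign. Our main theorem is a converse to possibility results of this kind.

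\item \emph{Two grades.} Under unit demand, two grades behave like dichotomous preferences, and the competitive solution is group strategy-proof. Without that constraint, the competitive equilibrium with equal incomes is manipulable by individuals \citep[both facts are in][]{aziz2020}. The work closest to ours is \citet{bu2024}. For goods with one copy and two grades, they give a mechanism that is individually strategy-proof, ex-ante efficient and ex-post envy-free up to one object. \citet{li2025} obtain a counterpart for chores. The rule in our Section~\ref{sec:te} is essentially that of Bu and Tao, and what we add is its group strategy-proofness. We also owe to them the idea of equalizing bundle sizes. With multiple copies, egalitarian tie-breaking becomes manipulable (Example~\ref{ex:leximin}), so a different solution is required. Unlike these authors, we do not obtain envy-freeness up to one object ex post.

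Maximizing the number of desirable objects under size constraints has been used by \citet{kawase2026} to find fair and efficient balanced allocations, and by \citet{andersson2021} to design strategy-proof time exchanges.

\item \emph{Impossibility theorems.} On rich domains, efficiency, fairness and individual incentives are known to conflict \citep{zhou1990,schummer1997,kojima2009}. \citet{bade2016} finds a conflict with group incentives for single-unit assignment under strict preferences. \citet{bu2024} give an impossibility with ex-post fairness for a three-grade domain. Our Theorems~\ref{thm:main} and~\ref{thm:weak} hold with only two grades, where the three goals are compatible for individuals. Proposition~\ref{prop:three}, included for completeness, adapts to our setting an impossibility of \citet{ohseto2000} for one object and money.
\end{enumerate}

\subsection{Summary of Results}

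Table~\ref{tab:summary} covers every scale. The substance lies in its middle row. For two grades of the same sign, the balanced solution is strategy-proof for all capacities (Theorem~\ref{thm:balanced}). Group strategy-proofness is attainable with single copies (Theorem~\ref{thm:single}), but not by any efficient and symmetric solution defined for all capacities (Theorem~\ref{thm:main}). For $n\ge5$, replacing symmetry by equal bundle sizes rules out even weak group strategy-proofness (Theorem~\ref{thm:weak}).

\begin{table}[ht]
\centering
\caption{Incentive properties attainable by an efficient, symmetric and envy-free solution, for any fixed $n\ge3$. SP is strategy-proofness and GSP is group strategy-proofness.}
\label{tab:summary}
\medskip
\begin{tabular}{lcc}
\toprule
Scale $V$ & Single copies & All capacities\\
\midrule
At most one positive and one negative grade & GSP & GSP\\
Exactly two grades, of the same sign & GSP & SP, but not GSP\\
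Any other scale & not SP & not SP\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:model} presents the model and Section~\ref{sec:solutions} the solutions. Section~\ref{sec:groups} contains the results on coalitions. Section~\ref{sec:ext} treats larger scales and fixed loads, and Section~\ref{sec:conclusion} concludes. Proofs are collected in the Appendix.

\section{Model}
\label{sec:model}

Fix a set of agents $N=\{1,\dots,n\}$ with $n\ge2$, and a non-empty \textbf{scale} $V\subseteq\RR$. A problem consists of a finite set of objects $M$, capacities $q_k\in\{1,\dots,n\}$ for $k\in M$, and grades $v_{ik}\in V$. It has \textbf{single copies} if $q_k=1$ for all $k$.

A \textbf{random assignment matrix (RAM)} is a matrix $Z=(z_{ik})$ such that
\[
0\le z_{ik}\le1\quad\text{and}\quad\sum_{i\in N}z_{ik}=q_k\qquad\text{for all }i\in N,\ k\in M.
\]
Every RAM is the expectation of a lottery over deterministic assignments. All copies are assigned. When grades are non-negative this is harmless, since a copy that nobody can use may be handed to an agent who values it at zero.

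We write $z_i$ for row $i$ and $z_i(K)=\sum_{k\in K}z_{ik}$ for $K\subseteq M$. The utility of agent $i$ is $u_i(Z)=\sum_k v_{ik}z_{ik}$, and her \textbf{size} is $z_i(M)$. A RAM is \textbf{balanced} if every agent has size
\[
L=\frac1n\sum_{k\in M}q_k .
\]

A \textbf{solution} selects a RAM for every problem. Unless we say otherwise, it is defined for all $M$ and all capacities. A solution is:
\begin{itemize}
\item \textbf{efficient} if no RAM gives all agents at least the utility of the selected RAM and some agent more;
\item \textbf{envy-free} if the selected RAM satisfies $\sum_k v_{ik}z_{ik}\ge\sum_k v_{ik}z_{jk}$ for all $i,j$;
\item \textbf{symmetric} if permuting the agents, or permuting objects of equal capacity, permutes the selected RAM accordingly;
\item \textbf{strategy-proof} if no agent can raise her utility by reporting other grades in $V$;
\item \textbf{group strategy-proof} if no coalition has a joint report that makes all its members weakly better off, and one strictly better off, than the truth;
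\item \textbf{weakly group strategy-proof} if no coalition has a joint report that makes all its members strictly better off.
\end{itemize}
Some members of a manipulating coalition may report truthfully. Group strategy-proofness is the notion used by \citet{ortega2020}, except that we place no restriction on the direction of misreports.

\subsection{Two-Grade Scales}

We call $V$ \textbf{simple} if it has at most one positive and at most one negative element; it may also contain zero. We call $V$ a \textbf{two-grade scale} if $V=\{a,b\}$ with $a<b$ and $ab>0$. Thus $\{0,1\}$ and $\{-1,0,3\}$ are simple, while $\{1,2\}$ and $\{-2,-1\}$ are two-grade scales. A scale fails to be simple exactly when it contains a two-grade scale.

On a two-grade scale, we identify the report of agent $i$ with her set of \textbf{high} objects $H_i=\{k:v_{ik}=b\}$. The other objects are \textbf{low} for her. Then
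\begin{equation}
\label{eq:utility}
u_i(Z)=a\,z_i(M)+(b-a)\,z_i(H_i),
\end{equation}
so she ranks bundles of equal size by $z_i(H_i)$. Let $W(Z)=\sum_i z_i(H_i)$.

\begin{lemma}
\label{lem:eff}
On a two-grade scale, a RAM is efficient if and only if it maximizes $W$ among the RAMs with the same vector of sizes.
\end{lemma}

Efficiency here is with respect to all RAMs. The lemma therefore says that fixing the sizes in advance leaves no gains from trade unexploited, not even from trades of several low objects for one high object.

\section{Three Efficient Solutions}
\label{sec:solutions}

\subsection{Equal Division per Object}

Consider each object separately. Give a copy to every agent who reports the highest grade for it, then to every agent who reports the next grade, and so on. When the remaining copies do not suffice for a class of agents, divide them equally in that class. This is the egalitarian per object solution (\textbf{EPO}) of \citet{ortega2020}, extended to arbitrary grades.

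\begin{proposition}
\label{prop:epo}
On a simple scale, EPO is efficient, symmetric, envy-free and group strategy-proof.
\end{proposition}

On the scale $\{1,2\}$, EPO rewards an agent for grading everything high. The next two solutions remove this incentive by fixing the size of every bundle.

\subsection{The Balanced Solution}

The obvious candidate for a two-grade scale is the leximin solution among balanced RAMs. It can be manipulated by concealing an object that one will receive in any case.

\begin{example}
\label{ex:leximin}
There are three agents. Object $p$ has two copies and objects $g,l,t,t'$ have one each, so $L=2$. Let $H_1=H_2=\{g,p\}$ and $H_3=\{t,t'\}$. The leximin amounts of high objects are $(\frac32,\frac32,2)$. If agent 1 reports $\{g\}$, the leximin amounts become $(1,1,2)$. Agent 1 then receives $g$, agent 2 receives a copy of $p$, and agent 3 receives $t$ and $t'$. The second copy of $p$ can only go to agent 1, who ends up with two high objects.
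\end{example}

We instead break ties by a criterion that ignores the reports.

\begin{definition}
Among the balanced RAMs that maximize $W$, the \textbf{balanced solution} selects the one that minimizes $\sum_{i,k}z_{ik}^2$.
\end{definition}

Balanced RAMs exist, for example $z_{ik}=q_k/n$. The maximizers of $W$ form a polytope, on which the sum of squares has a unique minimizer. It can be computed in polynomial time by solving a linear program and then a convex quadratic program.

\begin{theorem}
\label{thm:balanced}
On every two-grade scale, for any number of agents and any capacities, the balanced solution is efficient, symmetric, envy-free and strategy-proof.
\end{theorem}

The solution does not use the numerical values of $a$ and $b$. It can also be implemented with little risk. Theorem 1 of \citet{budish2013} states that a matrix satisfying integer bounds on the sums over the sets of two laminar families is a mixture of integer matrices satisfying the same bounds. Apply it to the columns, and to the single entries together with the sets $\{i\}\times H_i$ and $\{i\}\times M$. In every realization, each agent's number of objects and number of high objects are then their expectations rounded up or down.

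\subsection{The Truncated Egalitarian Solution}
\label{sec:te}

Our third solution, essentially due to \citet{bu2024}, is defined for two-grade scales and single copies.

First treat the problem as dichotomous. Among the matrices that fully assign each object of $\bigcup_iH_i$ to agents who grade it high, and assign nothing else, take those whose vector of row sums is leximin optimal. This vector is unique, so these matrices form a polytope. Let $X$ be its element of least Euclidean norm.

Next, scale down every row of $X$ whose sum exceeds $L$ so that it sums to $L$, and call the result $Y$. Define the \emph{deficit} of agent $i$ and the \emph{leftover} of object $k$ by
\[
d_i=L-y_i(M),\qquad \ell_k=1-\sum_iy_{ik}.
\]
Both have the same total, $D=\sum_id_i=\sum_k\ell_k$. The \textbf{truncated egalitarian solution} distributes the leftovers in proportion to the deficits:
\[
z_{ik}=y_{ik}+\frac{d_i\,\ell_k}{D},
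\]
with $Z=Y$ if $D=0$. The result is a balanced RAM.

\section{Manipulation by Groups}
\label{sec:groups}

With single copies, a second grade is compatible with all our requirements.

\begin{theorem}
\label{thm:single}
On every two-grade scale, for problems with single copies, the truncated egalitarian solution is efficient, symmetric, envy-free and group strategy-proof.
\end{theorem}

This does not follow from the dichotomous case. A coalition can now conceal high objects, appear poorer, and recover part of them as leftovers. It can also claim low objects in order to change what the leftovers consist of. The proof shows that no combination of these moves is profitable.

Our main theorem says that no such result holds for multi-unit problems in general.

\begin{theorem}
\label{thm:main}
Let $n\ge3$. An efficient, symmetric and group strategy-proof solution defined for all capacities exists if and only if $V$ is simple. When it exists, it can be chosen envy-free. When $V$ is not simple, the impossibility holds already with $2n+2$ objects of capacity $1$ and two objects of capacity $n-1$.
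\end{theorem}

The next example shows the manipulation under the additional assumption that sizes are equal.

\begin{example}
\label{ex:bossy}
Let $n=3$. The sets $A$ and $B$ each contain four single-copy objects, and objects $e$ and $f$ have two copies each, so $L=4$. Let $H_1=A$, $H_2=B$ and $H_3=\emptyset$. Agent 3 can absorb only one copy of each of $e$ and $f$. Hence one of the others, say agent 2, receives some low objects. Now let agent 3 report $A$. She competes with agent 1 for $A$, so both of them have room for $e$ and $f$, and efficiency gives agent 2 the whole of $B$. Agent 2 gains, and agent 3 still has four objects.
\end{example}

A solution need not be balanced, and it could try to deter agent 3 by giving her a slightly larger bundle when she is truthful. Most of the proof of Theorem~\ref{thm:main} consists of excluding every such reward.

In Example~\ref{ex:bossy} the agent who lies gains nothing herself. One might hope that a suitable tie-breaking rule would at least protect the balanced solution against coalitions in which everybody must profit. None does, even if symmetry is abandoned.

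\begin{theorem}
\label{thm:weak}
Let $n\ge5$ and let $V$ be a two-grade scale. No efficient solution that always selects a balanced RAM is weakly group strategy-proof. This holds already with $19$ objects of capacity $1$ and $19$ objects of capacity $n-1$.
\end{theorem}

When both grades are positive, equal sizes are implied by envy-freeness in the stochastic dominance sense of \citet{bm2001}. Theorem~\ref{thm:weak} therefore applies to every efficient solution with that property.

The capacities in these theorems have a natural reading. With positive grades, an object with $n-1$ copies is a chore: exactly one agent goes without it, and her grade is the cost. Theorem~\ref{thm:balanced} thus covers any mixture of commonly recognized goods and chores whose values and costs lie in $\{a,b\}$. By Theorem~\ref{thm:single}, goods alone or chores alone can be divided in an efficient, symmetric and group strategy-proof way. By Theorem~\ref{thm:main}, mixtures of them cannot when $n\geq3$.

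\section{Three Grades and Fixed Loads}
\label{sec:ext}

The scale in Theorem~\ref{thm:balanced} cannot be enlarged by any grade, including zero.

\begin{proposition}
\label{prop:three}
Let $n\ge2$. If $V$ strictly contains a two-grade scale, no solution is efficient, envy-free and strategy-proof, even for problems with single copies.
\end{proposition}

This completes Table~\ref{tab:summary}.

In some applications equal sizes are part of the problem, as when all referees must review the same number of papers. Say that \textbf{loads are fixed} if only balanced RAMs are feasible and efficiency is judged among them. An agent who uses at most two values then cares only about $z_i(H_i)$, whatever those values are. Her preferences are in effect dichotomous, but she cannot refuse an unwanted object.

\begin{corollary}
\label{cor:loads}
Suppose that loads are fixed, that each agent uses at most two values, which may be personal, and that she reports her high set. The balanced solution is efficient, symmetric, envy-free and strategy-proof. For $n\ge3$, no solution defined for all capacities is efficient, symmetric and group strategy-proof.
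\end{corollary}

Thus, even with yes-or-no reports, protection against coalitions is lost once agents must carry equal loads.

\section{Conclusion}
\label{sec:conclusion}

For additive utilities on a common non-negative scale and at least three agents, the dichotomous domain is the only one on which multi-unit assignment with arbitrary capacities can be efficient, symmetric and group strategy-proof. A designer who is concerned only with individual manipulation can offer two positive grades instead, using the balanced solution, but cannot add a third while keeping efficiency and envy-freeness.

Two questions remain open. We do not know whether an efficient and envy-free solution on a two-grade scale can be weakly group strategy-proof by using unequal sizes. Also, our counterexamples combine capacities $1$ and $n-1$, and we have not determined which other families of capacities allow group strategy-proofness.

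\section*{Appendix: Proofs}

\noindent\textbf{Lemma \ref{lem:eff}.} \emph{On a two-grade scale, a RAM is efficient if and only if it maximizes $W$ among the RAMs with the same vector of sizes.}

\begin{proof}
For any weights $(w_{ik})$, a RAM $Z$ maximizes $\sum_{i,k}w_{ik}z_{ik}$ over all RAMs if and only if
\[
z_{ik}>0\text{ and }z_{jk}<1\quad\Longrightarrow\quad w_{ik}\ge w_{jk}.
\]
The set of maximizers is therefore unchanged when a strictly increasing function is applied to all weights.

Let $\theta=b/a>0$. The function $t\mapsto a\theta^t$ is strictly increasing, because either $a>0$ and $\theta>1$, or $a<0$ and $\theta<1$. Let $\chi_{ik}$ be $1$ if $k\in H_i$ and $0$ otherwise. For $\alpha\in\RR^N$ put $\lambda_i=\theta^{\alpha_i}$, so that
\[
\lambda_iv_{ik}=a\,\theta^{\chi_{ik}+\alpha_i}.
\]
Hence $Z$ maximizes $\sum_i\lambda_iu_i(Z)$ over all RAMs if and only if it maximizes $W(Z)+\sum_i\alpha_iz_i(M)$ over all RAMs.

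The RAMs form a polytope and utilities are linear, so $Z$ is efficient if and only if the first property holds for some strictly positive $\lambda$. By linear programming duality, $Z$ maximizes $W$ subject to its own vector of sizes if and only if the second property holds for some $\alpha$. Finally, $\alpha\mapsto\lambda$ is a bijection from $\RR^N$ onto the strictly positive vectors.
\end{proof}

\noindent\textbf{Proposition \ref{prop:epo}.} \emph{On a simple scale, EPO is efficient, symmetric, envy-free and group strategy-proof.}

\begin{proof}
EPO is symmetric, and it is efficient because it maximizes the sum of utilities. An agent who reports the positive grade for an object receives a largest share of it, and one who reports the negative grade receives a smallest share. This gives envy-freeness.

We show that no coalition $S$ can increase the sum of its members' utilities from any one object $k$, which implies group strategy-proofness. Let $P$ and $Q$ be the sets of agents whose true grade for $k$ is positive and negative, respectively.

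If $|P|\le q_k\le n-|Q|$, the truth gives every agent a best possible share.

If $q_k<|P|$, the truth gives $q_k/|P|$ to each member of $P$ and zero to the others. After a deviation, any member of $P\setminus S$ still has a largest share. So the average share in $P\cap S$, if this set is non-empty, is at most the average in $P$, which is at most $q_k/|P|$. Members of $S\setminus P$ cannot get positive utility from $k$.

If $q_k>n-|Q|$, the truth gives one unit to each agent outside $Q$ and $(q_k-n+|Q|)/|Q|$ to each member of $Q$. After a deviation, any member of $Q\setminus S$ still has a smallest share. So the average share in $Q\cap S$, if this set is non-empty, is at least the average in $Q$, which is at least its truthful value. Members of $S\setminus Q$ already had a best possible share.
\end{proof}

\noindent\textbf{Theorem \ref{thm:balanced}.} \emph{On every two-grade scale, the balanced solution is efficient, symmetric, envy-free and strategy-proof.}

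\begin{proof}
Efficiency follows from Lemma~\ref{lem:eff}, and symmetry from the uniqueness of the selected RAM $Z$. All bundles have size $L$, so by \eqref{eq:utility} agent $i$ compares bundles by their total on $H_i$.

\emph{Envy-freeness.} Suppose $z_j(H_i)>z_i(H_i)$. Since sizes are equal, there are $k\in H_i$ and $l\notin H_i$ with $z_{jk}>z_{ik}$ and $z_{jl}<z_{il}$. Move a small amount $\varepsilon$ of $k$ from $j$ to $i$, and the same amount of $l$ from $i$ to $j$. The result is a balanced RAM. The term of agent $i$ in $W$ rises by $\varepsilon$ and that of agent $j$ falls by at most $\varepsilon$, so $W$ does not fall. The sum of squares falls strictly. This contradicts the choice of $Z$.

\emph{Strategy-proofness.} Let agent $i$ report $H_i'$ instead of $H_i$. Let $W'$ be the resulting objective and $Z'$ the outcome, and suppose $z'_i(H_i)>z_i(H_i)$.

The matrix $Z'-Z$ has zero row and column sums, so it is a circulation in the bipartite graph of agents and objects. By flow decomposition, it is a positive combination of matrices $C$ of simple cycles. Each such $C$ has entries in $\{-1,0,1\}$ and zero row and column sums. Each of its rows has at most one entry $1$ and one entry $-1$, and each of its non-zero entries has the same sign as the corresponding entry of $Z'-Z$.

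At least one of these matrices satisfies $\sum_{k\in H_i}c_{ik}>0$. Fix it. Row $i$ contributes exactly $1$ to $W(C)$ and at most $1$ to $W'(C)$, and the other rows contribute equally to both. Therefore $W(C)\ge W'(C)$.

By the sign condition, $Z+\varepsilon C$ and $Z'-\varepsilon C$ are balanced RAMs for small $\varepsilon>0$. Optimality of $Z$ and $Z'$ gives $W(C)\le0\le W'(C)$, so $W(C)=W'(C)=0$. Thus $Z+\varepsilon C$ also maximizes $W$, and $Z'-\varepsilon C$ also maximizes $W'$. Since $Z$ and $Z'$ are the maximizers of least norm,
\[
\langle Z,C\rangle\ge0\quad\text{and}\quad\langle Z',C\rangle\le0,
\]
where $\langle\cdot,\cdot\rangle$ is the entrywise inner product. But the sign condition gives $\langle Z'-Z,C\rangle>0$, a contradiction.
\end{proof}

\noindent\textbf{Theorem \ref{thm:single}.} \emph{On every two-grade scale, for problems with single copies, the truncated egalitarian solution is efficient, symmetric, envy-free and group strategy-proof.}

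\begin{proof}
Symmetry is clear. At every profile of reports,
\begin{equation}
\label{eq:star}
d_i>0\text{ and }k\in H_i\quad\Longrightarrow\quad \ell_k=0,\text{ and }d_j\ge d_i\text{ whenever }y_{jk}>0.
\end{equation}
Indeed, $X$ assigns $k$ fully. If $x_{jk}>0$ then $x_j(M)\le x_i(M)$, since otherwise moving a little of $k$ from $j$ to $i$ would be a leximin improvement. As $x_i(M)<L$, no holder of $k$ is scaled down, and \eqref{eq:star} follows.

Put $h_i=L-d_i=y_i(M)$. By \eqref{eq:star}, an agent with a positive deficit receives no high leftovers, so $z_i(H_i)=h_i$ for all $i$. Let
\[
T=\{i:d_i>0\},\qquad G=\bigcup_{i\in T}H_i .
\]
By \eqref{eq:star}, $Y$ assigns all of $G$ to members of $T$. It gives them nothing else, so
\begin{equation}
\label{eq:G}
|G|=\sum_{i\in T}h_i .
\end{equation}

\emph{Efficiency.} Every balanced RAM has $W\le|G|+L\,|N\setminus T|=\sum_ih_i=W(Z)$. Apply Lemma~\ref{lem:eff}.

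\emph{Envy-freeness.} An agent outside $T$ has only high objects. If $i\in T$, then $z_j(H_i)=y_j(H_i)$ by \eqref{eq:star}. This amount is either zero or, again by \eqref{eq:star}, at most $h_j\le h_i$.

\emph{Group strategy-proofness.} Let a coalition $S$ deviate, and mark the resulting quantities with primes. The sets $H_i$, $T$ and $G$ keep their truthful meaning. Suppose that $z'_i(H_i)\ge h_i$ for all $i\in S$. We must show that equality holds for all $i\in S$. This is clear outside $T$, where $h_i=L$.

Let $\tau=\sum_{k\notin G}\ell'_k/D'$, with $\tau=0$ if $D'=0$. Every agent $i$ receives the amount $\tau d_i'$ of leftovers outside $G$. For $i\in T\cap S$ these objects are low, so $\tau d'_i\le L-z'_i(H_i)\le d_i$. Hence the set
\[
J=\{j\in T:\tau d'_j>d_j\}
\]
is disjoint from $S$. Let $G_J=\{k:y_{jk}>0\text{ for some }j\in J\}$. Then $G_J\subseteq G$ and, since objects have single copies,
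\begin{equation}
\label{eq:GJ}
|G_J|\ge\sum_{j\in J}h_j .
\end{equation}

Take $k\in G_J$, and $j\in J$ with $y_{jk}>0$. Agent $j$ still reports $k$ as high and has $d_j'>0$, so $\ell'_k=0$ by \eqref{eq:star} at the new profile. We claim that $y'_{ik}=0$ for every $i\in T\setminus J$ with $k\in H_i$. Otherwise \eqref{eq:star} at the new profile gives $d'_i\ge d'_j$, while \eqref{eq:star} at the true profile gives $d_j\ge d_i$. Then $\tau d_i'\ge\tau d_j'>d_j\ge d_i$, contradicting $i\notin J$. We have shown that
\begin{equation}
\label{eq:zero}
\ell'_k=0\ \text{ for }k\in G_J,\qquad z'_i(H_i\cap G_J)=0\ \text{ for }i\in T\setminus J.
\end{equation}

For $i\in T\cap S$, \eqref{eq:zero} gives
\begin{equation}
\label{eq:liars}
z'_i(G\setminus G_J)\ge z'_i(H_i)\ge h_i .
\end{equation}
For $i\in T\setminus(S\cup J)$, the row $y'_i$ is supported on $H_i\subseteq G$. So $z'_i(G_J)=0$ by \eqref{eq:zero}, and $z'_i(G\setminus G_J)=L-\tau d'_i\ge h_i$. Summing over $T\setminus J$ and using \eqref{eq:G} and \eqref{eq:GJ},
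\[
\sum_{i\in T\setminus J}h_i\le\sum_{i\in T\setminus J}z'_i(G\setminus G_J)\le|G|-|G_J|\le\sum_{i\in T\setminus J}h_i .
\]
Thus \eqref{eq:liars} holds with equality for every $i\in T\cap S$, and no member of $S$ gains.
\end{proof}

\noindent\textbf{Theorem \ref{thm:main}.} \emph{Let $n\ge3$. An efficient, symmetric and group strategy-proof solution defined for all capacities exists if and only if $V$ is simple.}

\medskip
Proposition~\ref{prop:epo} proves existence, with envy-freeness, on simple scales. For the converse, suppose that such a solution exists on a scale that is not simple, and restrict it to a two-grade scale $\{a,b\}$ and to capacities in $\{1,n-1\}$.

If the grades are negative, consider the map $(v,q,z_{ik})\mapsto(-v,n-q,1-z_{ik})$. It changes each agent's utility by a constant, and so preserves efficiency, symmetry and group strategy-proofness. We may therefore give the argument for $0<a<b$. At the end we explain why the very same objects also serve for negative grades.

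By symmetry, agents who send the same report receive the same row. Call a set of agents who send a common report a \emph{block}. We use two consequences of group strategy-proofness.
\begin{enumerate}
\item[(B1)] A block whose common report is truthful cannot raise its members' utility by switching to another common report.
\item[(B2)] The size of a block's members does not fall when the block switches to the report $\emptyset$.
\end{enumerate}
Property (B2) is (B1) for agents whose high set is $\emptyset$, since their utility is $a$ times their size.

\begin{lemma}
\label{lem:two}
At every profile with at most two distinct reports, the solution selects a balanced RAM.
\end{lemma}

\begin{proof}
With one report this follows from symmetry. Partition $N$ into two non-empty blocks $S$ and $T$, write profiles as pairs of reports, and let $x$ and $y$ be the rows received by members of $S$ and $T$. Then $|S|x+|T|y=q$, so each $x_k$ is confined to an interval that does not depend on the reports. It is below the top of this interval exactly when $x_k<1$ and $y_k>0$, and above the bottom exactly when $x_k>0$ and $y_k<1$.

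Fix $H\subseteq M$, let $K=M\setminus H$, and consider the three profiles
\[
(H,\emptyset),\qquad(H,K),\qquad(\emptyset,K).
\]
At each of them, either $x_k$ is at the top of its interval for all $k\in H$, or $x_l$ is at the bottom for all $l\in K$. Otherwise a member of $S$ could take a little of some $k\in H$ from a member of $T$ in exchange for the same amount of some $l\in K$. At each of the three profiles this helps one of them and does not hurt the other.

It follows that the three pairs $(x(H),x(K))$ are comparable coordinatewise. A larger pair is strictly better for members of $S$, whether their high set is $H$ or $\emptyset$. It is strictly worse for members of $T$, whether their high set is $K$ or $\emptyset$. By (B1) for $T$, applied in both directions, the first two pairs coincide. By (B1) for $S$, so do the last two. Hence sizes are the same at all three profiles.

Compare with $(\emptyset,\emptyset)$ using (B2). Members of $S$ have size at most $L$ at $(H,\emptyset)$, and members of $T$ have size at most $L$ at $(\emptyset,K)$. The average size is $L$, so all three outcomes are balanced.

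As $H$ was arbitrary, the outcome is balanced whenever one of the two blocks reports $\emptyset$. At any pair of reports, (B2) now bounds all sizes by $L$, so all sizes equal $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $M=A\cup B\cup\{e,f\}$, where $A$ and $B$ are disjoint sets of $n+1$ single-copy objects, and $e$ and $f$ have $n-1$ copies each. There are $4n$ copies, so $L=4$. We use the blocks $\{1\}$, $\{2\}$ and $C=\{3,\dots,n\}$, and write profiles as triples. By (B2) and Lemma~\ref{lem:two},
\begin{equation}
\label{eq:size}
\text{if one block reports $\emptyset$, members of the other two have size at most $4$.}
\end{equation}

Choose three-element sets $A'\subseteq A$ and $B'\subseteq B$. Let $R=(A\setminus A')\cup(B\setminus B')$, which has $2(n-2)$ elements, and put
\[
P_1=A'\cup\{e\},\qquad P_2=B'\cup\{f\},\qquad P_C=R\cup\{e,f\}.
\]
Let $Z^*$ be the RAM in which agent 1 receives $P_1$, agent 2 receives $P_2$, and each member of $C$ receives $e$, $f$ and the share $1/(n-2)$ of every object in $R$. It is balanced, and at the profile $P=(P_1,P_2,P_C)$ it gives everyone only high objects.

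\medskip
\emph{Step 1. If a block $X$ reports $\emptyset$ and the other two report as in $P$, the members of $X$ receive at least their row of $Z^*$, entry by entry.}

Let $Z$ be the outcome. For a block $U$ and an object $k$, put $\Delta_{Uk}=\sum_{i\in U}(z_{ik}-z^*_{ik})$. The columns of $\Delta$ sum to zero. By \eqref{eq:size}, row $U$ has a non-positive sum when $U\neq X$.

In $Z^*$, block $U$ has nothing outside $P_U$. It also has the largest feasible amount of each object in $P_U$, namely its only copy or one copy per member. Therefore
\begin{equation}
\label{eq:signs}
\Delta_{Uk}>0\ \Rightarrow\ k\notin P_U,\qquad \Delta_{Uk}<0\ \Rightarrow\ k\in P_U.
\end{equation}

Draw an arc from $U$ to $U'$, labeled $k$, whenever $\Delta_{Uk}>0>\Delta_{U'k}$. Suppose that row $X$ has a negative entry, so that an arc enters $X$. Any other block with an outgoing arc has a positive entry, hence also a negative entry, hence an incoming arc. Following arcs backwards from $X$ therefore leads to a simple directed cycle, which has at least two blocks.

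Along each arc of this cycle, transfer the same small amount of the labeling object, treating the members of a block equally. This is feasible because entries move towards $Z^*$. Sizes do not change, so members of $X$ are indifferent. By \eqref{eq:signs}, every other block on the cycle exchanges a low object for a high one. This contradicts efficiency.

\medskip
\emph{Step 2. At $(P_1,P_2,\emptyset)$ the outcome is $Z^*$.}

By Step 1 and (B1), every agent has utility at least $4b$ at the profile $P$. Total utility cannot exceed $4nb$, so everyone has exactly $4b$.

At $(P_1,P_2,\emptyset)$, members of $C$ receive at least their row of $Z^*$. If they received anything more, their bundle would be worth more than $4b$ under $P_C$, contradicting (B1) at $P$. So they receive exactly that row.

Agents 1 and 2 then share one copy of each object in $P_1\cup P_2$, and by \eqref{eq:size} both have size $4$. If agent 2 had part of $P_1$, then agent 1 would have part of $P_2$, and an exchange would help both. Hence the outcome is $Z^*$.

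\medskip
\emph{Step 3. At $(A,B,\emptyset)$ the outcome is balanced, and agent 2 has utility $3b+a$.}

Let $s_1$ and $s_2$ be the sizes of agents 1 and 2. Both are at most $4$ by \eqref{eq:size}. Block $C$ holds at most $n-2$ copies of each of $e$ and $f$, so agents 1 and 2 together hold at least two units of these low objects. Thus
\begin{equation}
\label{eq:sum}
u_1+u_2\le b(s_1+s_2)-2(b-a)\le 2(3b+a).
\end{equation}
The profile is unchanged when we exchange agents 1 and 2 and also exchange $A$ and $B$. By symmetry, $u_1=u_2$. By Step 2, these two agents can each obtain true utility $3b+a$ by reporting $P_1$ and $P_2$. Group strategy-proofness therefore forces equality in \eqref{eq:sum}. So $u_2=3b+a$ and $s_1=s_2=4$, and members of $C$ have size $4$ too.

\medskip
\emph{Step 4. The coalition $C\cup\{2\}$ can manipulate at $(A,B,\emptyset)$.}

Let the members of $C$ report $A$. By Lemma~\ref{lem:two}, the outcome $Z$ at $(A,B,A)$ is balanced, so their true utility remains $4a$.

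We claim that agent 2 receives only objects of $B$. Suppose that $z_{2l}>0$ for some $l\notin B$. Then $z_2(B)<4\le|B|$, so $z_{2k}<1$ for some $k\in B$. The other $n-1$ agents have identical rows. Hence $z_{1k}>0$ and, since $q_l\le n-1$, also $z_{1l}<1$. Agent 2 can thus give agent 1 a little of $l$ in exchange for the same amount of $k$. Agent 2 gains, and agent 1 does not lose because $k$ is low for her. This contradicts efficiency.

So agent 2 obtains $4b>3b+a$ and nobody in $C$ loses. This contradicts group strategy-proofness.

\medskip
\emph{Negative grades on the same objects.} The map described before Lemma~\ref{lem:two} already yields the impossibility for $a<b<0$, with the two capacities interchanged. To obtain it on the objects used above, note that Lemma~\ref{lem:two} holds for negative grades by that map, and that (B2) and \eqref{eq:size} are reversed: if one block reports $\emptyset$, the others have size at least $4$. The steps change as follows.

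In Step 1, rows $U\ne X$ of $\Delta$ have non-negative sums. If row $X$ had a positive entry, following arcs forwards from $X$ would give the same improving cycle. So members of $X$ receive at most their row of $Z^*$, entry by entry, and such a bundle is again worth at least $4b$ under $P_X$.

In Step 2, everyone again has utility exactly $4b$ at $P$. Members of $C$ receive exactly their row of $Z^*$ at $(P_1,P_2,\emptyset)$, since anything less would be worth more than $4b$ under $P_C$. Agents 1 and 2 have sizes at least $4$ that sum to $8$, and the rest of the step is unchanged.

In Step 3, inequality \eqref{eq:sum} holds because $s_1+s_2\ge8$ and $b<0$, and equality again gives $s_1=s_2=4$. Step 4 uses only exchanges of equal amounts and is unchanged.
\end{proof}

\noindent\textbf{Theorem \ref{thm:weak}.} \emph{For $n\ge5$, on a two-grade scale, no efficient solution that always selects a balanced RAM is weakly group strategy-proof.}

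\begin{proof}
Let $M=G\cup E$, where $G$ contains $19$ objects of capacity $1$ and $E$ contains $19$ objects of capacity $n-1$. Then $L=19$. For $k\in E$, call $t_{ik}=1-z_{ik}$ agent $i$'s \emph{exemption} from $k$. The exemptions from each object sum to one, and a RAM is balanced if and only if $z_i(G)=t_i(E)$ for all $i$.

Describe a report by the pair $(G_i,E_i)$, where $G_i\subseteq G$ is the set of \emph{high} objects in $G$ and $E_i\subseteq E$ is the set of \emph{low} objects in $E$. On balanced RAMs, $z_i(H_i)$ differs by a constant from the score
\begin{equation}
\label{eq:score}
\sigma_i=z_i(G_i)-t_i(E\setminus E_i)=t_i(E_i)-z_i(G\setminus G_i).
\end{equation}
So each agent wants to maximize her true score. By Lemma~\ref{lem:eff}, the solution maximizes the sum of reported scores among balanced RAMs.

Partition $G=X\cup A_4\cup A_5$ and $E=\{e\}\cup C_1\cup C_2\cup C_3$, where $|X|=5$, $|A_4|=|A_5|=7$ and $|C_1|=|C_2|=|C_3|=6$. Let the true preferences be
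\[
(X,C_i)\ \text{ for }i=1,2,3,\qquad (A_i,\{e\})\ \text{ for }i=4,5,\qquad(\emptyset,\emptyset)\ \text{ for }i>5.
\]
Consider the truthful outcome. Renaming agents and their sets if necessary, assume that $z_3(X)\ge z_1(X)\ge z_2(X)$ and $t_{5e}\ge t_{4e}$. By \eqref{eq:score},
\begin{equation}
\label{eq:before}
\sigma_1\le\tfrac52,\qquad\sigma_2\le\tfrac53,\qquad\sigma_4\le\tfrac12 .
\end{equation}

Split $X$ into $X_1$ and $X_2$, of sizes $3$ and $2$, and split $A_5$ into $F_1$ and $F_2$, of sizes $3$ and $4$. Let agents 1, 2 and 4 report
\[
(X_1\cup F_1,\ C_1),\qquad(X_2\cup F_2,\ C_2),\qquad(A_4,\ \{e\}\cup C_3).
\]
The first components partition $G$, and the second components partition $E$. Within each report the two components have the same size, namely $6$, $6$ and $7$. Giving each of these agents the objects in her first component and the exemptions in her second therefore defines a balanced RAM $Z^*$. Its reported scores sum to $19$.

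We show that the solution must select $Z^*$. In any balanced RAM, the reported score of agent $i$ is at most $z_i(G)$, and these bounds sum to $19$. At a maximizer every bound is therefore attained. By \eqref{eq:score}, each agent then holds objects of $G$ only from the first component of her report, and exemptions only from the second.

Only agent 1 lists $C_1$, so she holds these six exemptions. By balancedness, she holds all six objects of $X_1\cup F_1$. The same argument applies to agent 2. Only agent 4 lists $A_4$, so she holds these seven objects, and hence all seven exemptions from $\{e\}\cup C_3$. Thus the outcome is $Z^*$.

The true scores of agents 1, 2 and 4 at $Z^*$ are $3$, $2$ and $1$. By \eqref{eq:before}, all three gain strictly.
\end{proof}

\noindent\textbf{Proposition \ref{prop:three}.} \emph{If $V$ strictly contains a two-grade scale, no solution is efficient, envy-free and strategy-proof, even with single copies.}

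\begin{proof}
Let $\{a,b\}\subset V$ be a two-grade scale, let $g\in V\setminus\{a,b\}$, and put $\theta=b/a$. Take an object $x$ and $K$ further objects, all with single copies. Consider an agent who gives $x$ a grade $\xi\in V$ and gives all other objects a common grade $\beta\in\{a,b\}$. After division by $|\beta|$, her utility is $r z_{ix}+t_i$. Here $r=\xi/|\beta|$, and $t_i$ is her total share of the other objects multiplied by the sign of $a$.

Up to a common sign, $r$ can take the values $1$, $\theta$, $1/\theta$, $g/a$ and $g/b$. At least four of these are distinct: $g/a\notin\{1,\theta\}$, and if $g/a=1/\theta$ then $g/b=1/\theta^2$. Fix four such preferences with ratios $r_1<r_2<r_3<r_4$. Let $\rho=\max_j|r_j|$ and take $K>n\rho$.

Suppose a solution has the three properties. At any profile of these preferences, envy-freeness gives $|t_i-t_j|\le\rho$. So everyone holds a positive amount of the $K$ objects, and small transfers of $t$ are feasible in both directions between any two agents.

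If agent 1 has the strictly highest ratio, efficiency therefore gives her all of $x$. By envy-freeness the other agents have a common value of $t$, say $t_1+p$, where $p$ is at most the ratio of agent 1 and at least the ratio of every other agent. Since $\sum_it_i$ is fixed, each agent's $t_i$ is a strictly monotone function of $p$.

Consider the profiles
\[
(r_2,r_1,r_1,\dots,r_1),\qquad(r_4,r_1,r_1,\dots,r_1),\qquad(r_4,r_3,r_1,\dots,r_1).
\]
Consecutive profiles differ in the report of one agent, whose share of $x$ does not change. By strategy-proofness her $t_i$ does not change either, so $p$ is the same at all three. But $p\le r_2$ at the first and $p\ge r_3$ at the last, a contradiction.
\end{proof}

\noindent\textbf{Corollary \ref{cor:loads}.} \emph{With fixed loads and at most two values per agent, the balanced solution is efficient, symmetric, envy-free and strategy-proof. For $n\ge3$, no solution defined for all capacities is efficient, symmetric and group strategy-proof.}

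\begin{proof}
Agent $i$ ranks feasible bundles by their total on $H_i$, so a maximizer of $W$ is efficient. The other properties were proved in Theorem~\ref{thm:balanced} using only this ranking.

For the impossibility, take the objects and the profile $(A,B,\emptyset)$ from the proof of Theorem~\ref{thm:main}. Agents 1 and 2 together hold at least two units of $e$ and $f$, so by symmetry agent 2 holds some low objects. The exchange in Step 4 preserves sizes, so at $(A,B,A)$ she holds only high objects. The members of $C$ are indifferent among all feasible bundles, and hence $C\cup\{2\}$ can manipulate.
\end{proof}

\end{document}
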